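# Temporal Bin Packing with Cluster Constraints and One Item Type: Complexity and Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Temporal Bin Packing Problem with cluster constraints, bins form racks, and coexisting items of a placement group have to share a rack. Borisovsky, Eremeev, Panin and Sakhno proved NP-hardness for one item type and any fixed number $R\ge3$ of racks. We determine how well the case of one item type can be approximated. Let the number $K$ of items that a rack holds at a time be fixed, and let the number of bins or racks be minimized. Ratio $K$ is attainable in polynomial time, and no ratio below $K/16$ is, unless FPT = W[1]. In contrast, an instance with $I$ items can be approximated within $\ln K+2$ in time $I^{O(\log\log I)}$. For every $\varepsilon>0$ and all large $K$, approximation within $(1-\varepsilon)\ln K$ is NP-hard. We also prove NP-hardness for $R=2$ with $K$ in the input, and for $K=2$ with $R$ in the input.

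**Keywords:** Temporal Bin Packing · Placement groups · Approximation algorithms · Inapproximability · Parameterized complexity.

## 1 Introduction

The Bin Packing Problem asks for the smallest number of equal bins that accommodate a given set of items. In the Temporal Bin Packing Problem (TBPP) [5, 7], an item occupies its bin only during a prescribed time interval. The usual interpretation is that items are virtual machines and bins are servers.

Borisovsky, Eremeev, Panin and Sakhno [4] added racks of bins and placement groups to this model. Under their *cluster* constraint, simultaneously existing items of a group must be on one rack. They showed that placing the maximum number of user requests, or *batches*, is NP-hard for one item type and any fixed number $R\ge3$ of racks [4, Theorem 4]. They deduced that this problem has no constant-factor approximation unless P = NP, and that minimizing the number of bins or racks is NP-hard. They also asked for special cases with constant-factor approximation algorithms.

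The reduction in [4] spends one time moment on each edge of a graph, much as the reduction for vector packing in [6] spends one coordinate. The bin capacity in [4] grows with the graph. Heuristics for a related model with placement groups appear in [21]. We know of no earlier approximability bounds for cluster constraints and racks of fixed size.

The purpose of this study is to classify the case of one item type. Let $I$ be the number of items, and let $K$ be the number of items that fit on a rack at a time. For fixed $K$ and an unlimited supply of racks, we obtain the following bounds. They hold both for the number of bins and for the number of racks.

| Running time | Attainable ratio | Unattainable ratio |
|---|---|---|
| polynomial | $K$ | any constant below $K/16$, unless FPT = W[1] |
| $I^{O(\log\log I)}$ | $\ln K+2$ | $(1-\varepsilon)\ln K$ for $K\ge K_0(\varepsilon)$, unless NP has quasi-polynomial algorithms |

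Under these assumptions, a slightly superpolynomial running time lowers the best ratio from $\Theta(K)$ to $(1+o(1))\ln K$. The main results are the lower bound in the first row and the algorithm in the second. We also extend Theorem 4 of [4] to a dichotomy in $R$ and $K$. In its hard cases, the maximum number of placed batches, out of $U$, is NP-hard to approximate within $U^{1-\varepsilon}$.

Several ideas come from earlier work. The algorithm packs most of the instance carefully and the rest crudely, as in [2], and it uses an exponential potential in the manner of [22]. The logarithmic lower bound adapts the set cover reduction of Feige [10], which Trevisan [20] applied to sets of bounded size.

The linear lower bound uses codes and the enumeration of rejecting patterns to create a gap, as in work on parameterized set cover [12–15]. Our version needs an additional property: every test accepts almost all parts of a correct solution. We then unfold an online adversary into a tree, an idea used for coloring graphs of bounded treewidth in [9]. Related running-time lower bounds for exact coloring appear in [16] and, under FPT ≠ W[1], in [17]. We do not use the Exponential Time Hypothesis.

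Section 2 states the problems and reformulates them. Section 3 contains the algorithms and the hardness results. Section 4 lists remaining questions.

## 2 Problem Statements and Block Formulation

There are $I\ge2$ items, and item $i$ stays in one bin throughout its lifetime $[s_i,f_i)$. All items have weight $w$. A bin has capacity $W\ge w$, and a rack consists of $C$ bins. Put
$$p=\lfloor W/w\rfloor,\qquad K=Cp.$$
Thus a bin holds $p$ items at a time and a rack holds $K$. Some items belong to disjoint placement groups. At each moment, the present items of a group must be on one rack.

Only moments at which an item starts matter. We number them $1,\dots,T$, so $T\le I$. If a construction contains other moments, they can be deleted.

### 2.1 Minimizing the Number of Bins or Racks

Here all items must be placed, and the supply of racks is unlimited. The criterion is the number of bins used, as in problem (1)–(5) of [4], or the number of racks used. We write OPT for the optimum. The corresponding allocation rates of [4] are inversely proportional to these criteria, so approximation ratios carry over to them.

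Join two items of the same group if their lifetimes intersect. We call the connected components *blocks*. An item outside all groups is a block by itself. The cluster constraint holds exactly when each block lies on one rack. The moments at which a block has an item present form an interval.

For a set $S$ of blocks, let $\operatorname{peak}(S)$ be the largest number of its items present at one moment. A family of intervals of maximum overlap $\omega$ can be properly colored with $\omega$ colors in polynomial time. By giving $p$ colors to each bin, we see that $S$ fits into $b$ bins if and only if $\operatorname{peak}(S)\le bp$. We assume that each block has peak at most $K$, since otherwise there is no feasible solution.

Set $\kappa=C$ for the bin criterion and $\kappa=1$ for the rack criterion. Both problems now ask for a partition of the blocks into sets of peak at most $K$ with the least total cost, where
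$$\operatorname{cost}(S)=\lceil\kappa\operatorname{peak}(S)/K\rceil\le\kappa .$$

**Lemma 1.**

(a) *At most $K\cdot\mathrm{OPT}/\kappa$ blocks are present at any moment.*

(b) *A set of blocks with at most $\omega$ members present at each moment can be packed on $\omega$ racks in polynomial time.*

(c) *Given $K_1,\dots,K_R\le K$, one can find a partition of the blocks with $\operatorname{peak}(S_r)\le K_r$ for all $r$, or show that none exists, in time $R^{O(RK)}I^{O(1)}$.*

*Proof.* A set of cost $b$ has at most $bK/\kappa$ blocks present at a time, which gives (a). For (b), color the intervals of the blocks and use one rack per color.

In (c), the answer is negative if more than $RK$ blocks are ever present together. Otherwise, for each moment, list the assignments of the present blocks to racks that respect the bounds at that moment. There are at most $R^{RK}$ of them. Join assignments at consecutive moments if they agree on their common blocks. Since blocks occupy intervals, the required partitions correspond to paths through all $T$ layers. □

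### 2.2 Maximizing the Number of Batches

Here the number $R$ of racks is given. Items with a common start time form a batch, and the $U$ batches are ordered by time. The goal is to place the longest possible initial sequence of batches. This is problem (6)–(10) of [4], which we take in its verbal form. In particular, a group selects at most one rack at each moment.

The *placement problem* asks whether all batches can be placed.

### 2.3 Encoding Forbidden Sets

Most of our reductions use the following construction. We are given *objects*, each occupying a nonempty interval in a finite sequence of *stages*. We are also given a list of *forbidden sets*. Each forbidden set consists of at least 2 and at most $c$ objects that share a stage.

**Lemma 2.** *Let $c\ge2$, $k\ge1$ and $K>c(k-1)$. In time polynomial in $K$ and the size of the given data, one can build an instance whose blocks are the objects, such that:*

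(a) *a set containing a forbidden set has peak greater than $K$;*

(b) *a set containing no forbidden set and having at most $k$ objects at each stage has peak at most $K$;*

(c) *every object has peak at least $K-k+1$.*

*Proof.* Replace each stage by a run of consecutive moments. Reserve one moment for each object, in one of its stages, and one moment for each forbidden set, in a stage shared by its members.

Each object becomes a group with one long item that covers all moments of its stages. At its own reserved moment, the object receives $K-k$ more items. At the moment of a forbidden set $F$ of size $f$, each member of $F$ receives $\lfloor(K-k)/(f-1)\rfloor$ more items. All these additional items live for one moment. Each group is then a single block, and (c) holds.

At the moment of $F$, its members have
$$f\left(1+\left\lfloor\frac{K-k}{f-1}\right\rfloor\right)\ge\frac{f(K-k+1)}{f-1}>K$$
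items, because $K>f(k-1)$. This proves (a). A set as in (b) has at most $k$ long items and at most $K-k$ additional items at any moment. □

## 3 Computational Complexity

All statements in this section concern one item type with cluster constraints. In Sections 3.2–3.4, the numbers $C$ and $p$ are fixed, and hidden constants, including those in exponents, may depend on them.

### 3.1 Exact Solution and the Number of Batches

We use two NP-complete problems.

> **Set Splitting.** [11]
> **Input:** An $n$-element set and a family of its subsets of size 2 or 3.
> **Question:** Can the set be split into two parts, neither containing a member of the family?

> **Precoloring Extension on interval graphs.** [3]
> **Input:** A family of intervals, $R$ colors, and a proper coloring of some of the intervals.
> **Question:** Does this coloring extend to a proper $R$-coloring of all the intervals?

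**Theorem 1.**

(a) *Batch maximization is polynomially solvable if $R=1$, if $K=1$, or if both $R$ and $K$ are bounded by constants.*

(b) *For every fixed $R\ge2$, the placement problem is NP-complete, even if one of $C,p$ is fixed arbitrarily and only the other is part of the input.*

(c) *For all fixed $C,p$ with $K\ge2$, the placement problem is NP-complete when $R$ is part of the input.*

*Proof.* (a) For each initial sequence of batches, compute its blocks and check that each fits on a rack. If $R=1$, check the total peak. If $K=1$, by Lemma 1(b) it suffices to check that at most $R$ blocks are present at each moment. In the last case use Lemma 1(c).

(b) Membership in NP is clear, here and in (c). Given a Set Splitting instance, take its elements as objects on a single stage and its subsets as forbidden sets. Add $R-2$ objects, each forming a forbidden pair with every other object. Set the free parameter, $C$ or $p$, to $3n$, and apply Lemma 2 with $c=3$ and $k=n$.

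Each added object needs a rack of its own. The remaining objects fit on two racks exactly when a splitting exists.

(c) Take a Precoloring Extension instance whose intervals all begin after moment 1. For each color $r$, create a group containing:

- $K-1$ items that live throughout the horizon;
- one item that lives only at moment 1;
- one item for each interval precolored $r$, with that interval as its lifetime.

Each uncolored interval becomes an item outside all groups.

Every group is a single block and fills a rack at moment 1. So we may assume that group $r$ is on rack $r$. Afterwards, its $K-1$ long items leave room for exactly one more item at a time. Hence placements on $R$ racks correspond to extensions of the coloring. □

**Corollary 1.** *In cases* (b) *and* (c), *batch maximization has no polynomial-time $U^{1-\varepsilon}$-approximation algorithm for any fixed $\varepsilon\in(0,1)$, unless P = NP.*

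*Proof.* Take an instance with $U_0$ batches. After its horizon, append one-item batches with disjoint lifetimes until there are $U=U_0^{\lceil1/\varepsilon\rceil}$ batches. If the original instance can be placed, the optimum is $U$, and the algorithm places at least $U^\varepsilon\ge U_0$ batches. Otherwise it places fewer than $U_0$. □

### 3.2 Approximation Algorithms for Racks of Fixed Size

**Theorem 2.** *Fix $C$ and $p$. For both the bin and the rack criterion, there are deterministic algorithms that find a solution of cost at most*

(a) *$K\cdot\mathrm{OPT}$, in polynomial time;*

(b) *$(\ln K+3/2)\,\mathrm{OPT}+O(\log I)$, in polynomial time;*

(c) *$(\ln K+2)\,\mathrm{OPT}$, in time $I^{O(\log\log I)}$.*

*Proof.* Part (a) follows from Lemma 1(a) and (b). It also settles $K=1$, so let $K\ge2$.

(b) Fix a rational $\varepsilon\in(0,1/6]$ with $(1+\ln K)/(1-3\varepsilon)\le\ln K+3/2$. Since $\mathrm{OPT}\le I$, we run the following procedure for every guess $Z\in\{1,\dots,I\}$ and keep the best solution.

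Put $\delta=(1-3\varepsilon)/Z$. Let $u_t$ be the number of unpacked blocks present at moment $t$, and let $n_t(S)$ be the number of blocks of $S$ present at $t$.

1. Set $\alpha=\varepsilon/K^2$.
2. While $\alpha<\varepsilon/K$, choose $b\in\{1,\dots,\kappa\}$ and a possibly empty set $S$ of unpacked blocks with $\operatorname{cost}(S)\le b$ so as to minimize
$$\sum_{t=1}^T\bigl(1+\alpha(1+\delta b)\bigr)^{u_t-n_t(S)}.\tag{1}$$
Put $S$ on a new rack and replace $\alpha$ by $\alpha(1+\delta b)$.
3. Pack the remaining blocks by Lemma 1(b).

*Cost of Step 2.* The product of the factors $1+\delta b$ over all iterations but the last is less than $K$. Also, $\ln(1+\delta b)\ge\delta b/(1+\delta\kappa)$. Hence the sum of all chosen values $b$ is at most
$$\left(\frac1\delta+\kappa\right)\ln K+\kappa=\frac{Z\ln K}{1-3\varepsilon}+O(1).\tag{2}$$

*Running time.* By (2), there are $O(I)$ iterations, so all numbers are rationals of polynomial length. For a given $b$, minimizing (1) is a shortest path problem in a layered graph. Layer $t$ lists the sets of present unpacked blocks that have at most $bK/\kappa$ items at $t$. There are at most $(I+1)^K$ such sets, and each is weighted by the corresponding term of (1). Sets in consecutive layers are joined if they agree on the blocks present at both moments.

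*The potential.* Let $Z=\mathrm{OPT}$. We claim that
$$\Psi=\sum_t(1+\alpha)^{u_t}$$
does not increase in Step 2. Consider one iteration. Let the racks of an optimal solution have costs $b_r\ge1$, and let $S_r$ consist of the still unpacked blocks of rack $r$. Each pair $(b_r,S_r)$ is a candidate in Step 2. Choosing it multiplies the $t$-th term of $\Psi$ by at most $e^{P_r-N_r}$, where
$$P_r=\alpha\delta b_ru_t,\qquad N_r=n_t(S_r)\ln(1+\alpha).$$
We have $u_t\le KZ/\kappa$ by Lemma 1(a), $n_t(S_r)\le K$, and $\alpha K<\varepsilon$. Therefore $P_r,N_r\in[0,\varepsilon]$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$e^{P_r-N_r}-1\le(1+\varepsilon)P_r-(1-\varepsilon)N_r.$$
Now use $\sum_rb_r=Z$, $\sum_rn_t(S_r)=u_t$ and $\ln(1+\alpha)\ge(1-\varepsilon)\alpha$. They give
$$\sum_r\left(e^{P_r-N_r}-1\right)\le\alpha u_t\left((1+\varepsilon)(1-3\varepsilon)-(1-\varepsilon)^2\right)\le0.$$
So, on average over $r$, no term of $\Psi$ increases. Step 2 minimizes the new value of $\Psi$, and the claim follows.

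*Cost of Step 3.* Let $u=\max_tu_t$ after Step 2. Comparing the final and initial potentials gives
$$(1+\varepsilon/K)^u\le T(1+\varepsilon/K^2)^{KZ/\kappa}.$$
Taking logarithms and using $\ln(1+\varepsilon/K)\ge(1-\varepsilon)\varepsilon/K$, we get
$$\kappa u\le\frac{Z+\kappa K\varepsilon^{-1}\ln T}{1-\varepsilon}.$$
Step 3 costs at most $\kappa u$. Adding (2) proves (b).

(c) Let the additive term in (b) be at most $B\log I$. If $\mathrm{OPT}\ge2B\log I$, the solution from (b) is good enough. Otherwise an optimal solution uses $R<2B\log I$ racks.

Enumerate all such $R$ and all $(b_1,\dots,b_R)\in\{1,\dots,\kappa\}^R$, and apply Lemma 1(c) with $K_r=b_rK/\kappa$. This takes time $(\log I)^{O(\log I)}=I^{O(\log\log I)}$. Return the cheapest of these solutions and the one from (b). □

### 3.3 A Linear Lower Bound for Polynomial Time

By Theorem 2(c), approximation within a ratio above $\ln K+2$ is not NP-hard unless NP has quasi-polynomial algorithms. We therefore start from a parameterized problem.

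> **Clique.** [8]
> **Input:** A simple graph $H$ with $n$ vertices and a parameter $m\ge2$.
> **Question:** Does $H$ contain $m$ pairwise adjacent vertices?

Clique is W[1]-complete. Thus an algorithm with running time $g(m)n^{O(1)}$, for a computable $g$, implies FPT = W[1].

The next lemma turns a graph into a family of tests. Each test is a set of rejected pairs. We write $[q]=\{1,\dots,q\}$.

**Lemma 3.** *For all constants $\lambda\ge1$ and $\theta\in(0,1)$ there is an integer $Q\ge2$ with the following property. Given $H$, $m$ and an integer $q\ge\max(m,\log_2n)$, put $\Sigma=[Q]^m$. In time $2^{O(q)}$ one can construct a nonempty family $\mathcal D$ of subsets of $[q]\times\Sigma$ such that:*

(a) *if $H$ has an $m$-clique, there is a map $x:[q]\to\Sigma$ such that each $D\in\mathcal D$ contains at most $\theta q$ of the pairs $(i,x(i))$;*

(b) *if $H$ has no $m$-clique, every set $Y\subseteq[q]\times\Sigma$ with $|Y|\le\lambda q$ is contained in some $D\in\mathcal D$.*

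*Proof.* Define the constants
$$\tau=\frac\theta2,\quad s=\left\lceil\frac{2\lambda}\tau\right\rceil,\quad\gamma=\frac{2\lambda}{s^2},\quad\eta=\frac\gamma s,\quad Q=\lceil4^{1/\eta}\rceil,\quad h=2s\lceil\log_2s\rceil.$$
Note that $\gamma\le\tau/2$.

Assign to each vertex $v$ a word $E(v)\in[Q]^q$ so that the words of different vertices agree in at most $\eta q$ positions. This can be done greedily in time $2^{O(q)}$. Indeed, each chosen word excludes at most $2^qQ^{(1-\eta)q}$ words, so at least $Q^{\eta q}/2^q\ge2^q\ge n$ words can be chosen.

For $J\subseteq[m]$, a *$J$-clique* is a map $\alpha:J\to V(H)$ that sends distinct indices to adjacent vertices. A pair $(i,\sigma)$ *matches* $\alpha$ if $\sigma_j=E(\alpha(j))_i$ for all $j\in J$. Include a set $D$ in $\mathcal D$ if, for some $J$ with $|J|\le h$, both of the following hold.

- Whether $(i,\sigma)$ belongs to $D$ depends only on $i$ and $\sigma|_J$.
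- For every $J$-clique $\alpha$, at most $\theta q$ positions $i$ carry a pair of $D$ that matches $\alpha$.

There are at most $2^m2^{qQ^h}$ candidates, and each is checked against at most $n^h$ maps. So the construction takes time $2^{O(q)}$. The empty set belongs to $\mathcal D$.

For (a), take a clique $v_1,\dots,v_m$ and put $x(i)=(E(v_1)_i,\dots,E(v_m)_i)$. For every $J$, all pairs $(i,x(i))$ match the $J$-clique $j\mapsto v_j$. The second condition gives the bound.

For (b), call a position *crowded* if it carries more than $s$ pairs of $Y$. At most $\lambda q/s\le\tau q$ positions are crowded. Let $Y'$ consist of the pairs of $Y$ at the other positions. For every index $j$ and vertices $v\ne v'$,
$$\bigl|\{(i,\sigma)\in Y':\sigma_j=E(v)_i=E(v')_i\}\bigr|\le s\eta q=\gamma q.\tag{3}$$

Let $M(\alpha)$ be the set of pairs of $Y'$ that match $\alpha$. Call a $J$-clique *heavy* if $|M(\alpha)|>\tau q$. For each $J$ there are fewer than $s$ heavy $J$-cliques. Otherwise, by (3), the sets $M(\alpha)$ of $s$ of them would cover more than $s\tau q-s^2\gamma q/2\ge\lambda q$ pairs.

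We construct sets $\emptyset=J_0\subseteq J_1\subseteq\cdots$ with $|J_t|\le2st$ such that every heavy $J_t$-clique satisfies
$$|M(\alpha)|\le(\gamma+2^{-t}\lambda)q.\tag{4}$$
This is clear for $t=0$. Given $J_t$, do the following for each heavy $J_t$-clique $\alpha$. For every $j\in[m]$, choose a vertex $\beta(j)$ that maximizes the number of pairs $(i,\sigma)\in M(\alpha)$ with $\sigma_j=E(\beta(j))_i$. Since $H$ has no $m$-clique, there are two indices whose images under $\beta$ are equal or nonadjacent. Let $J_{t+1}$ consist of $J_t$ and these two indices for each $\alpha$.

Let $\alpha'$ be a heavy $J_{t+1}$-clique. Its restriction $\alpha$ to $J_t$ is heavy, since $M(\alpha')\subseteq M(\alpha)$. At one of the two indices chosen for $\alpha$, say $j$, we have $\alpha'(j)\ne\beta(j)$.

Let $A'$ and $A$ be the subsets of $M(\alpha)$ defined by $\sigma_j=E(\alpha'(j))_i$ and $\sigma_j=E(\beta(j))_i$, respectively. Then $M(\alpha')\subseteq A'$, and $|A'|\le|A|$ by the choice of $\beta(j)$. By (3),
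$$2|M(\alpha')|\le|A'|+|A|\le|M(\alpha)|+\gamma q.$$
This proves (4) for $t+1$.

Take $J=J_t$ with $t=\lceil\log_2s\rceil$. Then $|J|\le h$, and the right side of (4) is at most $\tau q$. Hence no $J$-clique is heavy.

Let $D$ consist of all pairs at crowded positions and all pairs $(i,\sigma)$ such that $\sigma|_J=\sigma'|_J$ for some $(i,\sigma')\in Y'$. Clearly $Y\subseteq D$. A position carrying a pair of $D$ that matches a $J$-clique $\alpha$ either is crowded or carries a pair of $M(\alpha)$. There are at most $2\tau q=\theta q$ such positions, so $D\in\mathcal D$. □

We also need the following special case of a published theorem.

> **Pippenger–Spencer theorem.** [18] For every $r\ge2$ and $\theta>0$ there are $\xi>0$ and $n_0$ with the following property. Suppose that an $r$-uniform $\Delta$-regular hypergraph has at least $n_0$ vertices, and that any two vertices lie in at most $\xi\Delta$ common edges. Then its edges can be partitioned into at most $(1+\theta)\Delta$ matchings.

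**Theorem 3.** *Fix $C$, $p$ and a constant $\rho$ with $1\le\rho<K/16$. Unless FPT = W[1], neither the number of bins nor the number of racks can be approximated within $\rho$ in polynomial time, even if an additive error $o(\log I)$ is allowed. For the number of racks, this holds for all $1\le\rho<K/12$.*

*Proof.* Put $k=\lceil K/4\rceil\ge4$. Choose $\theta\in(0,1)$ so that $\rho(1+2\theta k)$ is still below $K/16$, or below $K/12$ for the rack criterion. Take $Q$ from Lemma 3 with $\lambda=k$.

Given $H$ and $m$, choose a prime $q$ between $q_1$ and $2q_1$, where
$$q_1=\max\left(\lceil\log_2n\rceil,\ Q^{2m},\ q_0\right)$$
and $q_0>k$ is a sufficiently large constant. Construct $\mathcal D$, and identify $[q]$ with the field $\mathbb F_q$.

*Construction.* Since $|\Sigma|\le\sqrt q$, the number $d=\lfloor q/|\Sigma|\rfloor$ is at least $\lfloor\sqrt q\rfloor$. Choose disjoint $d$-element sets $P_\sigma\subseteq\mathbb F_q$ for $\sigma\in\Sigma$. Let $\Omega$ be the set of polynomials
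$$f(z)=iz^2+f_1z+f_0$$
over $\mathbb F_q$ with $f_1\in P_\sigma$ for some $\sigma$. The *label* of $f$ is the pair $(i,\sigma)$.

A *node* of level $\ell\in[k]$ is a sequence $\nu=(D_1,\dots,D_\ell)$ of members of $\mathcal D$. The stages are the nodes of level $k$ in lexicographic order. The stages that extend a node $\nu$ form an interval. On this interval we place $q$ objects $(\nu,a)$, one for each $a\in\mathbb F_q$. With each of them we associate the set
$$\Omega(\nu,a)=\{f\in\Omega:\ f(\ell)=a\text{ and the label of }f\text{ is not in }D_\ell\}.$$
Two, three or four objects that share a stage form a forbidden set if their associated sets have no common member.

Since $K>4(k-1)$, Lemma 2 applies with $c=4$. There are $|\mathcal D|^k$ stages with $kq$ objects at each. So the instance is built in time $2^{O(q)}$, and $q\le I\le2^{O(q)}$.

*Suppose that $H$ has an $m$-clique.* Take $x$ from Lemma 3(a). Form a hypergraph on $\{0,\dots,k\}\times\mathbb F_q$ with an edge
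$$\{(0,i),(1,f(1)),\dots,(k,f(k))\}$$
for each $f\in\Omega$ whose label has the form $(i,x(i))$. These $q^2d$ edges are distinct, and every vertex has degree $qd$.

Two vertices with the same first coordinate share no edge. The vertices $(0,i)$ and $(\ell,a)$ with $\ell\ge1$ share $d\le q$ edges. Two vertices with distinct positive first coordinates share at most one edge for each $i$. Thus any two vertices share at most a $1/d$ fraction of their edges.

For large $q_0$, the Pippenger–Spencer theorem gives a matching with at least $q/(1+\theta)\ge(1-\theta)q$ edges. For each polynomial $f$ of this matching, open a rack and put on it all objects $(\nu,a)$ with $f\in\Omega(\nu,a)$. No object is assigned twice, because the edges are disjoint. The rack receives at most one object of each node, hence at most $k$ at each stage. It contains no forbidden set, since $f$ is common to all its associated sets. By Lemma 2(b), it is feasible.

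Consider a node $(D_1,\dots,D_\ell)$. The polynomials of the matching have distinct labels $(i,x(i))$, and at most $\theta q$ of these labels lie in $D_\ell$. So at most $2\theta q$ objects of this node remain unpacked. By Lemma 1(b), all remaining objects fit on at most $2\theta kq$ further racks. Therefore
$$\mathrm{OPT}\le\kappa(1+2\theta k)q.\tag{5}$$

*Suppose that $H$ has no $m$-clique.* Fix any feasible solution. We choose $D_1,\dots,D_k$ in turn so that no rack holds more than three objects of the nodes $(D_1),(D_1,D_2),\dots$ chosen so far. Objects of one node have disjoint associated sets, so they always lie on different racks.

Assume that $D_1,\dots,D_{\ell-1}$ have been chosen. Call a rack *committed* if it holds three objects of the chosen nodes. These three objects do not form a forbidden set, so their associated sets contain a common polynomial. The objects have distinct levels, and three values determine a polynomial of degree at most two. Hence this polynomial is unique.

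There are at most $kq$ committed racks. By Lemma 3(b), some $D_\ell\in\mathcal D$ contains the labels of all their polynomials. Every object of the node $(D_1,\dots,D_\ell)$ then forms a forbidden set with the three objects of any committed rack. So committed racks hold no object of this node, and every other rack holds at most one. This completes the induction.

The chosen nodes have $kq$ objects, so the solution uses at least $kq/3\ge Kq/12$ racks. By Lemma 2(c), each used rack has peak at least $K-k+1>3K/4$ and therefore uses at least $3C/4$ bins. Thus
$$\mathrm{OPT}\ge Kq/12\ \text{ for racks},\qquad\mathrm{OPT}\ge CKq/16\ \text{ for bins}.\tag{6}$$

*Conclusion.* By the choice of $\theta$, the bound (6) exceeds $\rho$ times the bound (5) by a positive constant times $q$. An additive error $o(\log I)$ is $o(q)$. So, for large $q_0$, the assumed algorithm distinguishes the two cases. It decides Clique in time $2^{O(q)}\le2^{2^{O(m)}}n^{O(1)}$, which implies FPT = W[1]. □

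**Corollary 2.** *Assume FPT ≠ W[1]. For both criteria, the best polynomial-time ratio for fixed $K$ is $\Theta(K)$. If $K/16>\ln K+3/2$, the term $O(\log I)$ in Theorem 2(b) cannot be replaced by $o(\log I)$.*

The reduction also bears on the running time in Theorem 2(c). For $m=\lfloor\log_2\log_2n/(2\log_2Q)\rfloor$ it gives $I\le n^{O(1)}$. Hence a ratio below $K/16$ in time $I^{o(\log\log I)}$ would decide Clique for these $m$ in time $n^{o(m)}$.

### 3.4 A Logarithmic Lower Bound for Quasi-Polynomial Time

The last reduction follows Feige [10]. We give the details because Lemma 2 requires bounds both on the set sizes and on the number of sets containing an element.

> **Gap Label Cover.**
> **Input:** A biregular bipartite graph with sides $A,B$, alphabets $\Sigma_A,\Sigma_B$, and a map $\pi_{uv}:\Sigma_A\to\Sigma_B$ for each edge $uv$ with $u\in A$. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$.
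> **Question:** Can all edges be satisfied, or does every labeling satisfy at most a $\delta$ fraction of them?

There is an absolute constant $a$ such that, for every fixed $\delta\in(0,1/2]$, this problem is NP-hard with degrees and alphabet sizes at most $\delta^{-a}$ [1, 10, 19].

**Theorem 4.** *For every $\varepsilon_0>0$ there is $K_0$ such that, for all fixed $C,p$ with $K\ge K_0$, it is NP-hard to approximate the number of bins, or the number of racks, within $(1-\varepsilon_0)\ln K$.*

*Proof.* Fix a small $\varepsilon>0$, let $K$ be large, and put
$$r=\lceil1/\varepsilon\rceil,\quad M=\lfloor K^{1-\varepsilon}\rfloor,\quad d=\lfloor(1-\varepsilon)(r-1)\ln M\rfloor,\quad\delta=\frac{\varepsilon}{2r^2d^2},\quad\Delta=\lceil\delta^{-a}\rceil.$$
Then $\Delta$ is bounded by a polynomial in $\log K$. Take a Gap Label Cover instance for this $\delta$.

There are maps $g_\beta:[M]\to[r]$, for $\beta\in\Sigma_B$, with the following property.

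(∗) For any set of at most $d$ pairs $(\beta,j)$ with distinct first entries, some $x\in[M]$ satisfies $g_\beta(x)\ne j$ for all these pairs.

To see this, choose the maps at random. A given $x$ works with probability at least $(1-1/r)^d\ge M^{\varepsilon-1}$. So (∗) fails with probability at most $(r\Delta+1)^de^{-M^\varepsilon}<1$. The maps have constant size and can be found by enumeration.

*Construction.* The objects lie on a single stage. They are the tuples $(v,u_1,\dots,u_r,x)$, where $v\in B$, $x\in[M]$, and $u_1,\dots,u_r$ are neighbors of $v$, with repetitions allowed. For $u\in A$ and $\sigma\in\Sigma_A$, let $S(u,\sigma)$ consist of the objects for which some $j$ satisfies
$$u_j=u\quad\text{and}\quad g_{\pi_{uv}(\sigma)}(x)=j.$$
Each such set has at most $k=r\Delta^rM$ members, and each object lies in at most $r\Delta$ sets.

A labeling that satisfies all edges selects $|A|$ sets covering all objects. Indeed, if $v$ has label $\beta$, the set selected by $u_j$ with $j=g_\beta(x)$ covers $(v,u_1,\dots,u_r,x)$. We may therefore assume that every object lies in some set, since otherwise the answer is negative.

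Put $c=r\Delta+1$. Forbid every collection of between 2 and $c$ objects that lies in no set $S(u,\sigma)$. For large $K$ we have $ck<K$ and $k\le\varepsilon K$, so Lemma 2 gives an instance of polynomial size. If all edges can be satisfied, the cover above and Lemma 2(b) give $\mathrm{OPT}\le\kappa|A|$.

*Racks give a cover.* The objects of any feasible rack lie in a single set. Otherwise, take one object of the rack and, for each set containing it, an object of the rack outside that set. Together these objects form a forbidden set.

Suppose that a solution uses at most $(1-\varepsilon)d|A|/r$ racks. It yields a cover of at most that size. Let $L_u$ be the set of labels $\sigma$ for which $S(u,\sigma)$ belongs to this cover.

Choose $v\in B$ uniformly, and then choose its neighbors $u_1,\dots,u_r$ independently and uniformly. By biregularity, each $u_j$ is uniform in $A$. By Markov's inequality, $\sum_j|L_{u_j}|\le d$ with probability at least $\varepsilon$.

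In that event, consider the pairs $(\pi_{u_jv}(\sigma),j)$ with $j\in[r]$ and $\sigma\in L_{u_j}$. All objects $(v,u_1,\dots,u_r,x)$ are covered. So, by (∗), two pairs with different $j$ have the same first entry. Consequently, for some fixed $j\ne j'$, the following holds with probability at least $\varepsilon/r^2$: the lists $L_{u_j}$ and $L_{u_{j'}}$ have size at most $d$ and contain labels with equal images at $v$.

Label each $u$ by a random member of $L_u$. Label each $v$ by the image of an independent random member of the list of a random neighbor. If a list is empty, use any label. The expected fraction of satisfied edges is at least $\varepsilon/(r^2d^2)>\delta$.

Hence, in the negative case, every solution uses more than $(1-\varepsilon)d|A|/r$ racks. Each costs at least $(1-\varepsilon)\kappa$ by Lemma 2(c). The ratio between the two cases is at least
$$(1-\varepsilon)^2d/r\ge(1-\varepsilon)^5\ln K-2.$$
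This exceeds $(1-\varepsilon_0)\ln K$ for small $\varepsilon$ and large $K$. □

**Corollary 3.** *Unless every problem in NP is solvable in quasi-polynomial time, the best quasi-polynomial-time ratio for fixed $K$ is $(1+o(1))\ln K$ as $K\to\infty$, for both criteria.*

## 4 Conclusions

With one item type, cluster constraints make placement NP-hard already for two racks of unbounded size, and for arbitrarily many racks holding two items each. For racks of fixed size $K$, the numbers of bins and racks admit constant-factor approximation, which gives a special case of the kind requested in [4]. Under the assumptions of Corollaries 2 and 3, the best factor is linear in $K$ in polynomial time and asymptotically $\ln K$ in time $I^{O(\log\log I)}$.

The exact polynomial-time threshold between $K/16$ and $K$ remains open, and our approximation lower bounds say nothing for small $K$. It would also be useful to know whether the guarantee of Theorem 2(b) can be reached with an exponent in the running time that does not depend on $K$.
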